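\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\LG}{\mathcal{L}(G)}
\newcommand{\Ts}{T_{\mathrm{spec}}}
\newcommand{\Xo}{\hat{X}_o}
\newcommand{\Know}{\mathtt{Know}}
\newcommand{\Obs}{\mathrm{Obs}}

\title{Three Copies Suffice:\\
A Short Proof of Single-Exponential Verification of\\
High-Order Opacity in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the verification of \emph{high-order opacity} for
finite automata. This property requires that an intruder is never certain that
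the system user can tell prescribed pairs of states apart. Cui, Yin, Li and Giua
stated a single-exponential criterion for it, based on an observer with at most
$2^{n^2}$ states for an $n$-state plant. Zhang, Han, Giua and Seatzu showed that
the criterion is false as printed and gave another exponential-time method. We
prove a corrected criterion, valid for all plants and all sets of pairs, from one
identity on Cartesian products. Its observer has at most $2^{n^3}$ states and can
be searched in polynomial space. Under a condition on the prescribed pairs, which
holds for exact state determination, the same proof gives the bound $2^{n^2}$. In
general that bound cannot be restored. When the event set may grow polynomially
with $n$, a deterministic automaton recognizing the revealing observations may
need $2^{\Omega(n^3)}$ states, and the Exponential Time Hypothesis rules out
verification in time $2^{o(n^3)}$.
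\end{abstract}

\noindent\textbf{Keywords:} High-Order Opacity, Discrete-Event Systems,
Observers, Complexity.

\section{Introduction}

A networked control system exposes part of its behavior to anyone who listens to
its communications. Its designer therefore has to determine what a listener can
deduce. For discrete-event systems (DES) \citep{CL21}, this question is commonly
phrased in terms of \emph{opacity}: every observation of the intruder should have
an explanation in which the secret does not hold
\citep{Bryans08,Lin11,LLH18}.

In the classical notions, the secret is a set of states or strings.
\citet{Cui22} introduced \emph{high-order opacity}, in which the secret is that a
second observer, the user, is able to distinguish certain pairs of states.
Broader frameworks for such nested inference were developed by \citet{Cui24} and
\citet{ZHGS24}, and a version concerning past states by \citet{Zhang26}.

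Estimating another agent's estimate by two subset constructions takes doubly
exponential time. The main theorem of \citet[Theorem~2]{Cui22} asserts that one
subset construction is enough: an $n$-state system is high-order opaque exactly
when a \emph{state-pair-observer}, with at most $2^{n^2}$ states, has no
secret-revealing state. PSPACE-completeness is stated as a consequence. However,
\citet[Section~5.3.1]{ZHGS24} showed that this observer can give a wrong answer.
The theorem therefore cannot be proved as printed, and the observer has to be
changed.

In this paper, we replace pairs by triples and give a short proof of the
resulting criterion, with no restriction on the plant, the two sets of observable
events, or the pairs to be distinguished (Theorem~\ref{thm:main}). The whole
argument consists of Equations~\eqref{eq:cut} and~\eqref{eq:box} and a union over
the strings consistent with an observation. The new observer has at most
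$2^{n^3}$ states. Two further results, which the proof does not use, account for
the change of exponent. First, the bound $2^{n^2}$ is recovered when the set of
pairs satisfies a condition met by both families of tasks specified by
\citet{Cui22} (Corollary~\ref{cor:pair}). Second, for general tasks and event
sets of polynomial size, a cubic exponent is necessary for every deterministic
automaton that recognizes the revealing observations and, under the Exponential
Time Hypothesis, for every verification algorithm (Theorem~\ref{thm:lower}). We
also obtain a proof of PSPACE-completeness.

The closest earlier result is \citet[Theorem~5.9]{ZHGS24}, which already gives
verification in exponential time. Their approach uses the detector of
\citet{SL11}, whose transitions split estimates into subsets of size at most two,
a lemma that lifts observer runs backwards to detector runs, and a concurrent
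composition with the plant. Our proof needs neither the detector nor the lifting
lemma. Its ingredients are classical. Recording the true state next to an agent's
estimate is done by \citet{ZHGS24} and, in epistemic logic, by \citet{vdM98}.
Running several copies of a plant on a common observation is the idea behind
twin-plants and verifiers \citep{RW95,Jiang01,YL02}. The conditional lower bound
rests on \citet{FK17}, whose construction was adapted to ordinary opacity by
\citet{BMO23}.

We proceed as follows. Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:notion} recalls high-order opacity and shows why the printed
criterion needs a correction. Section~\ref{sec:verify} proves the corrected
criterion and the complexity bounds. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}

The plant is a deterministic finite automaton (DFA)
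\[
G=(X,\Sigma,\delta,x_0)
\]
with $n=|X|$ states and a partial transition function $\delta$, extended to
strings as usual. We abbreviate $\delta(x_0,t)$ to $\delta(t)$ and write $\LG$
for the set of strings on which it is defined. By convention, the set
$\{\delta(x,t)\}$ is empty when $\delta(x,t)$ is undefined. The plant is
\emph{live} if every state has an outgoing transition. Our upper bounds do not
need liveness, and all our examples have it.

The user observes the events in $\Sigma_o\subseteq\Sigma$, and the intruder those
in $\Sigma_a\subseteq\Sigma$. These two sets are arbitrary. For $i\in\{o,a\}$,
the projection $P_i:\Sigma^*\to\Sigma_i^*$ erases the events outside $\Sigma_i$.
The empty string is $\epsilon$.

\subsection{State Estimates and Observers}

Let $H=(Z,\Sigma,h,Z_0)$ be a nondeterministic finite automaton (NFA) with a
nonempty set $Z_0$ of initial states. Write $h(q,w)$ for the set of states
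reached from $q\subseteq Z$ by the string $w$. For $i\in\{o,a\}$ and
$\beta\in\Sigma_i^*$, put
\[
R_i^H(q,\beta)=\bigcup_{w\in\Sigma^*:\;P_i(w)=\beta}h(q,w).
\]
For $|\beta|\le1$, this set is computed in polynomial time by a graph search. A
string projects to $\beta\gamma$ exactly when it can be cut into two pieces that
project to $\beta$ and $\gamma$. Hence
\begin{equation}\label{eq:cut}
R_i^H\bigl(R_i^H(q,\beta),\gamma\bigr)=R_i^H(q,\beta\gamma).
\end{equation}

The intruder's \emph{observer} $\Obs_a(H)$ is the reachable part of the DFA over
$\Sigma_a$ that starts in $R_a^H(Z_0,\epsilon)$ and moves on $\sigma$ from $q$ to
$R_a^H(q,\sigma)$, provided that this set is nonempty. By~\eqref{eq:cut}, the
observer can read $\alpha$ iff $R_a^H(Z_0,\alpha)$ is nonempty, and this set is
then the state reached.

For the plant, we abbreviate $R_o^G$ to $R_o$ and omit the braces around a single
state. The user's \emph{current-state estimate} after observing $\beta$ is
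$\Xo(\beta)=R_o(x_0,\beta)$. Note that $\delta(t)\in\Xo(P_o(t))$ for every
$t\in\LG$.

\section{Notion of High-Order Opacity}\label{sec:notion}

\subsection{Knowledge of the User and High-Order Opacity}

A \emph{task} is a set $\Ts\subseteq X\times X$ of pairs that the user wishes to
distinguish. For $\beta\in P_o(\LG)$, the predicate $\Know(\beta)$ is defined by
\[
\Know(\beta)\iff \Xo(\beta)^2\cap\Ts=\emptyset,
\]
where $Y^2$ stands for $Y\times Y$.

\begin{definition}[High-Order Opacity; \citealp{Cui22}]
System $G$ is \emph{high-order opaque} with respect to $\Ts$, $\Sigma_a$ and
$\Sigma_o$ if, for every $s\in\LG$ with $\Know(P_o(s))$, there is $t\in\LG$ with
$P_a(t)=P_a(s)$ and $\neg\Know(P_o(t))$.
\end{definition}

Call an observation $\alpha\in P_a(\LG)$ \emph{revealing} if $\Know(P_o(t))$
holds for all $t\in\LG$ with $P_a(t)=\alpha$. The definition says precisely that
no observation is revealing.

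\subsection{Motivating Examples}

In our notation, the state-pair-observer of \citet{Cui22} has the initial state
and transitions
\begin{align*}
q_0&=\bigcup_{t\in\LG:\;P_a(t)=\epsilon}\Xo(P_o(t))^2,\\
f(q,\sigma)&=\bigcup_{w\in\Omega(q,\sigma)}\ \bigcup_{(y,z)\in q}
R_o(y,P_o(\sigma w))\times R_o(z,P_o(\sigma w)),\qquad\sigma\in\Sigma_a.
\end{align*}
Here $\Omega(q,\sigma)$ consists of the strings $w\in(\Sigma\setminus\Sigma_a)^*$
such that $\delta(x,\sigma w)$ is defined for some $(x,x)\in q$. The printed
theorem says that $G$ is high-order opaque iff every reachable state meets $\Ts$.
The following examples complement the counterexample of \citet{ZHGS24} and show
that each implication fails.

\begin{example}\label{ex:one}
Let $x_0=0$, let the transitions be
\[
0\xrightarrow{b}1,\qquad 1\xrightarrow{a}1,\qquad
0\xrightarrow{c}2,\qquad 2\xrightarrow{c}2,
\]
and take $\Sigma_o=\{b\}$, $\Sigma_a=\{a\}$ and $\Ts=\{(y,z):y\ne z\}$. Then
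$q_0=\{0,2\}^2\cup\{(1,1)\}$, $\Omega(q_0,a)=\{\epsilon\}$ and $f(q_0,a)=q_0$. So
the only reachable state meets $\Ts$. Yet the observation $a$ is revealing,
because it comes only from the string $ba$, and $\Xo(b)=\{1\}$.
\end{example}

\begin{example}
Let $x_0=0$, let the transitions be
\[
0\xrightarrow{a}1,\qquad 1\xrightarrow{b}2,\qquad 1\xrightarrow{c}3,\qquad
2\xrightarrow{b}2,\qquad 3\xrightarrow{b}3,
\]
and take $\Sigma_o=\{b,c\}$, $\Sigma_a=\{a,b\}$ and $\Ts=\{(0,0),(3,3)\}$. The
intruder's observations are $\epsilon$ and $ab^k$ for $k\ge0$. They are produced
by $\epsilon$ and $acb^k$, after which the user's estimates are $\{0,1\}$ and
$\{3\}$, respectively. Thus $G$ is high-order opaque. Yet $q_0=\{0,1\}^2$, and
$f(q_0,b)=\{(2,2)\}$ is disjoint from $\Ts$.
\end{example}

In both cases, the pairs confused by the user are stored without the true state
at which the confusion occurs. We now add that state as a separate coordinate.

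\section{Verification of High-Order Opacity}\label{sec:verify}

\subsection{State-Triple-Observer Approach}

We run three copies of the plant. The first executes the actual string. Each of
the other two independently guesses a string that looks the same to the user.

\begin{definition}[State-Triple-Observer]
Let $V=(X^3,\Sigma,h,Z_0)$ be the NFA with
$Z_0=\{x_0\}\times\Xo(\epsilon)^2$ and
\[
h\bigl((x,y,z),\sigma\bigr)=
\{\delta(x,\sigma)\}\times R_o(y,P_o(\sigma))\times R_o(z,P_o(\sigma)).
\]
The \emph{state-triple-observer} is $\Obs_a(V)$. A state $q$ of this observer is
\emph{secret-revealing} if $q\cap(X\times\Ts)=\emptyset$.
\end{definition}

The set of states that $V$ reaches on a given string is always a Cartesian
product.

\begin{proposition}\label{prop:box}
For every $t\in\Sigma^*$,
\begin{equation}\label{eq:box}
h(Z_0,t)=\{\delta(t)\}\times\Xo(P_o(t))^2.
\end{equation}
\end{proposition}

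\begin{proof}
For $t=\epsilon$, this is the definition of $Z_0$. Since the coordinates move
independently, an event $\sigma$ maps $\{\delta(t)\}\times Y^2$ onto
$\{\delta(t\sigma)\}\times R_o(Y,P_o(\sigma))^2$. For $Y=\Xo(P_o(t))$,
Equation~\eqref{eq:cut} gives $R_o(Y,P_o(\sigma))=\Xo(P_o(t\sigma))$, and the
claim follows by induction.
\end{proof}

Taking unions gives the main theorem.

\begin{theorem}\label{thm:main}
For arbitrary $G$, $\Ts$, $\Sigma_a$ and $\Sigma_o$, the strings leading
$\Obs_a(V)$ to a secret-revealing state are exactly the revealing observations.
In particular, $G$ is high-order opaque iff $\Obs_a(V)$ has no secret-revealing
state.
\end{theorem}

\begin{proof}
By~\eqref{eq:box}, every $\alpha\in\Sigma_a^*$ satisfies
\begin{equation}\label{eq:union}
R_a^V(Z_0,\alpha)=
\bigcup_{t\in\LG:\;P_a(t)=\alpha}\{\delta(t)\}\times\Xo(P_o(t))^2.
\end{equation}
All terms are nonempty, so the observer can read $\alpha$ iff
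$\alpha\in P_a(\LG)$. The term indexed by $t$ is disjoint from $X\times\Ts$ iff
$\Know(P_o(t))$ holds. Hence the state reached is secret-revealing iff $\alpha$
is revealing.
\end{proof}

Algorithm~\ref{alg:main} summarizes the resulting test. The NFA $V$ has $n^3$
states and is built in polynomial time. Its observer has at most $2^{n^3}$ states
and $|\Sigma_a|2^{n^3}$ transitions, each computable in polynomial time. The
running time is therefore $2^{n^3}\mathrm{poly}(n,|\Sigma|)$.

The problem also lies in PSPACE. Indeed, one can guess a revealing observation
event by event while storing only the current observer state, which takes $n^3$
bits. Nondeterministic and deterministic polynomial space coincide
\citep{Savitch70}, and the latter is closed under complement.

\begin{algorithm}[ht]
\caption{Verification by the State-Triple-Observer}\label{alg:main}
\textbf{Input:} $G$, $\Ts$, $\Sigma_a$, $\Sigma_o$\\
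\textbf{Output:} whether $G$ is high-order opaque
\begin{algorithmic}[1]
\State Construct $V$ and $\Obs_a(V)$
\If{some state of $\Obs_a(V)$ is disjoint from $X\times\Ts$}
  \State \Return no
\EndIf
\State \Return yes
\end{algorithmic}
\end{algorithm}

\begin{example}
For the system of Example~\ref{ex:one}, the initial state of $\Obs_a(V)$ is
$\{0,2\}^3\cup\{(1,1,1)\}$. Event $a$ is enabled only at triples whose first
coordinate is $1$, so it leads to $\{(1,1,1)\}$. This state is secret-revealing,
and the violation is detected.
\end{example}

\subsection{Tasks for Which State Pairs Suffice}

The true state always belongs to the user's estimate. For many tasks it can
therefore replace one of the two guesses. Put
\[
T'=\bigl\{(x,y)\in X^2:\{x,y\}^2\cap\Ts\ne\emptyset\bigr\},
\]
and let $V'$ be defined like $V$ but without the third coordinate. Then
$\Obs_a(V')$ has at most $2^{n^2}$ states and $|\Sigma_a|2^{n^2}$ transitions.

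\begin{corollary}\label{cor:pair}
Suppose that
\begin{equation}\label{eq:cond}
(x,y)\in T'\ \text{ or }\ (x,z)\in T'
\qquad\text{for all }x\in X\text{ and }(y,z)\in\Ts.
\end{equation}
Then $G$ is high-order opaque iff every state of $\Obs_a(V')$ meets $T'$.
\end{corollary}

\begin{proof}
Equations~\eqref{eq:box} and~\eqref{eq:union} hold for $V'$, by the same proofs,
with terms $\{x\}\times Y$, where $x=\delta(t)$ and $Y=\Xo(P_o(t))$. If $Y^2$
meets $\Ts$, then $\{x\}\times Y$ meets $T'$ by~\eqref{eq:cond}. The converse
holds because $x\in Y$. So the term indexed by $t$ is disjoint from $T'$ iff
$\Know(P_o(t))$ holds, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Condition~\eqref{eq:cond} holds for $\Ts=\{(y,z):y\ne z\}$, since $T'=\Ts$ and
$x$ cannot equal two distinct states. It also holds when $\Ts$ consists of
diagonal pairs, since $(y,y)\in\Ts$ implies $(x,y)\in T'$ for every $x$. These
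are the two families of tasks specified by \citet{Cui22}.
\end{remark}

\subsection{Necessity of the Cubic Exponent}

For general tasks, a plant with $O(m)$ states can simulate an NFA with $m^3$
states. We split each NFA state into three coordinates and let three branches of
the plant check one coordinate each. The branches are coordinated by the familiar
device of using transitions as letters.

\begin{proposition}\label{prop:sim}
Let $A$ be an NFA over $\{a,b\}$ with at most $m^3$ states and one initial state,
from which every string labels at least one path. In time polynomial in $m$, one
can construct a live plant $G$ with $5m+4$ states, a task $\Ts$, and sets
$\Sigma_o$ and $\Sigma_a=\{a,b\}$, such that the revealing observations are
exactly the nonempty strings rejected by $A$.
\end{proposition}

\begin{proof}
Name the states of $A$ by distinct triples $p=(p_1,p_2,p_3)\in\{1,\dots,m\}^3$,
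and let $p^0$ be the initial state. Let $E$ consist of the transitions
$(p,\sigma,p')$ of $A$ and an \emph{exit edge} $(p,\epsilon,(0,0,0))$ for each
accepting state $p$. The events of $G$ are those in $\Sigma_o=E$, those in
$\Sigma_a=\{a,b\}$, and four events $u_1,u_2,u_3,\tau$ observed by neither agent.
Its $5m+4$ states are
\[
x_0,\qquad [i,j]\quad(i\in\{1,2,3\},\ 0\le j\le m),\qquad
[\sigma,j]\quad(\sigma\in\{a,b\},\ 1\le j\le m).
\]
Branch $i$ is entered by $x_0\xrightarrow{u_i}[i,p^0_i]$. For every
$e=(p,\sigma,p')\in E$, it has the transition $[i,p_i]\xrightarrow{e}[i,p'_i]$,
except that for $i=1$ and $\sigma\ne\epsilon$ we use instead
\[
[1,p_1]\xrightarrow{e}[\sigma,p'_1]\xrightarrow{\sigma}[1,p'_1].
\]
Every state has a $\tau$ self-loop. This plant is deterministic and live. Set
\[
\Ts=\bigl\{(x_0,x_0),\ ([2,0],[3,0])\bigr\}.
\]

Branch $i$ can produce a user observation $\beta\in E^*$ iff the $i$th
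coordinates of consecutive edges of $\beta$ match, starting from $p^0_i$. Hence
all three branches can produce $\beta$ iff $\beta$ is a path from $p^0$. Since
branch~1 can follow every such path and emit its labels, we have
$P_a(\LG)=\{a,b\}^*$. The observation $\epsilon$ is not revealing, because
$(x_0,x_0)\in\Ts$. Fix $\alpha\ne\epsilon$.

Suppose that $A$ accepts $\alpha$. Let $\beta$ be an accepting path for $\alpha$
followed by its exit edge. Branch~1 generates a string $t$ with $P_a(t)=\alpha$
and $P_o(t)=\beta$, and the other two branches show that
$[2,0],[3,0]\in\Xo(\beta)$. So $\alpha$ is not revealing.

Conversely, suppose that $t\in\LG$ satisfies $P_a(t)=\alpha$ and
$\neg\Know(\beta)$, where $\beta=P_o(t)$. As $\alpha\ne\epsilon$, the string $t$
runs in branch~1 and $\beta\ne\epsilon$. Thus $x_0\notin\Xo(\beta)$, which forces
$[2,0],[3,0]\in\Xo(\beta)$. Consequently, all three branches produce $\beta$, and
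$\beta$ is a path from $p^0$ that ends with an exit edge. Branch~1 emits the
label of each edge before it takes the next one, so this path is labeled
$\alpha$. Hence $A$ accepts $\alpha$.
\end{proof}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $v$
variables cannot be solved in time $O(2^{cv})$. We use two known facts about
deciding whether an $N$-state NFA over a binary alphabet accepts all strings.
This problem is PSPACE-complete \citep{SM73}, and under ETH it cannot be solved
in time $2^{o(N)}$ \citep{FK17}.

\begin{theorem}\label{thm:lower}
The following statements hold already for live plants with $|\Sigma_a|=2$ and
$|\Ts|=2$, where the event set $\Sigma$ is part of the instance.
\begin{enumerate}
\item[(i)] For every $m\ge2$, there is an instance with $n=5m+4$ states and
$O(m^3)$ events such that every DFA accepting exactly the revealing observations
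has at least $2^{m^3-1}$ states. This exceeds $2^{n^2}$ for $m\ge27$.
\item[(ii)] Verifying high-order opacity is PSPACE-complete.
\item[(iii)] Under ETH, high-order opacity cannot be verified in time
$2^{o(n^3)}\mathrm{poly}(|\Sigma|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $k=m^3-1$. Apply Proposition~\ref{prop:sim} to the textbook NFA for the
strings whose $k$th letter from the end is $a$. It has $k+1$ states, $O(k)$
transitions, and loops on both letters at its initial state. Consider a DFA
accepting the revealing observations. It can read every string of length $k$,
since appending $b^k$ makes that string revealing. If two such strings differ at
position $j$, then exactly one of them is revealing after $b^{j-1}$ is appended.
So these $2^k$ strings lead to distinct states. Finally, $m^3-1>(5m+4)^2$ for
$m\ge27$.

(ii) and (iii) Membership in PSPACE was shown after Theorem~\ref{thm:main}. Take
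an $N$-state NFA over $\{a,b\}$. We may assume that it accepts $\epsilon$, since
this can be checked directly. Adding a single initial state and a rejecting sink,
without changing the language, makes Proposition~\ref{prop:sim} applicable with
$m=\lceil(N+2)^{1/3}\rceil$. The resulting plant is high-order opaque iff the NFA
accepts all strings. It is built in polynomial time and has $n^3=O(N)$ and
$|\Sigma|=O(N^2)$. The two facts quoted above give the claims.
\end{proof}

\section{Conclusion}\label{sec:con}

We proved a corrected form of the single-exponential criterion for high-order
opacity. The proof rests on the fact that three copies of the plant, moving
independently on a common string, reach the product of the true state with two
copies of the user's estimate. The bound $2^{n^2}$ stated by \citet{Cui22} holds,
with a different observer, for tasks satisfying~\eqref{eq:cond}. For general
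tasks it becomes $2^{n^3}$, and the exponent is optimal up to a constant factor
in the senses of Theorem~\ref{thm:lower}.

Our lower bounds use a set of user-observable events that grows with the plant.
We have not determined whether the cubic exponent is still necessary for a fixed
event set.

\end{document}
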